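# IMPORTANCE SAMPLING BEYOND THE SQUARE-ROOT RATE FOR DISCRETE-EVENT SYSTEMS WITH SMOOTH, LIGHT-TAILED CLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The importance sampling estimators of Glynn and Iglehart for the steady-state mean of a regenerative generalized semi-Markov process have error of order $t^{-1/2}$ in the computing budget $t$. In this paper the exponent is improved. Suppose that the clock densities have exponential tails and Hölder smoothness $a>0$, that the reachable state set and the rewards grow polynomially, and that the process approaches steady state exponentially fast. Then an importance sampling estimator using $t$ exact arithmetic operations has error $t^{-1/2-a}$, up to a power of $\log t$. The exponent does not depend on the number of clocks, and no regeneration is needed. Light-tailed densities of bounded variation give $t^{-1}$ in the same sense. Both exponents are optimal among algorithms that use values of the densities and variates drawn from them. A version for regenerative cycles under a given sampling law is obtained under a strengthened moment condition.

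## 1. INTRODUCTION

In importance sampling, an expectation $\alpha=E_FZ$ is estimated by simulating under a second law $H$ and averaging $ZL$, where $L$ is the likelihood ratio. If $\tilde L$ is another weight for which $E_HZ\tilde L$ can be calculated exactly, then

$$\alpha=E_HZ\tilde L+E_HZ(L-\tilde L),\tag{1}$$

and only the last term has to be sampled. A fixed $\tilde L$ changes the variance constant. To change the rate of convergence, $\tilde L$ must approach $L$ quickly while the first term remains cheap to calculate.

Glynn and Iglehart (1987) developed importance sampling for steady-state means of generalized semi-Markov processes (GSMP's). Their Theorem 5, of which their Theorem 2 is the Markov chain version, states that two ratio estimators converge at rate $t^{-1/2}$ in the budget $t$. It requires a transition at which all clocks are reset, and a second moment involving the likelihood ratio of a cycle.

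Our aim is to improve this rate by means of (1). We assume that the clock densities have exponential tails and smoothness $a$, that the reachable state set and the rewards grow polynomially, and that convergence to steady state is exponential. We then obtain error

$$t^{-1/2-a}(\log t)^{\kappa}.$$

All preprocessing is charged to the budget, and the number of clocks affects only $\kappa$ and the threshold beyond which the bound holds. Lipschitz densities, for example, give the exponent $3/2$. Neither regeneration nor a moment condition on a likelihood ratio is assumed. Our hypotheses do not follow from those of Glynn and Iglehart, but a lower bound shows that some regularity of the clocks is needed for any uniform gain in the exponent.

Much of the later literature improves the constant or the scope of square-root convergence; see Henderson and Glynn (2002), Calvin, Glynn and Nakayama (2006) and, without regeneration, Kallus and Uehara (2022). Faster rates are known in several settings:

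- Stratification gives an unquantified factor $o(1)$ for square-integrable outputs (Owen (1997)).
- Adaptive importance sampling can converge exponentially when the state space is finite or the value function belongs to a known finite-dimensional family (Kollman et al. (1999), Meester (2018)).
- Weare and Webber (2023) beat the square root for discrete linear systems whose solutions have decaying entries.
- Quasi-Monte Carlo methods for Markov chains have finite-horizon bounds that concern one-dimensional states (L'Ecuyer, Lécot and Tuffin (2008)), give no exponent (Gerber and Chopin (2015)), or weaken with the dimension (Du et al. (2026)).

To our knowledge, no earlier result gives a gain in the exponent that is independent of the number of concurrent non-exponential clocks.

The closest earlier method is that of Kwas (2004), building on Plaskota, Wasilkowski and Woźniakowski (2000). For Feynman–Kac integrals, he approximates a product of input functions by the construction of Smolyak (1963) and samples the remainder. We use this idea. His bounds count function evaluations and treat the integrals of the approximation as precomputed, whereas here those integrals are the main difficulty. We calculate them in nearly linear time by combining Smolyak's truncation with complex exponential clocks, a device due to Cox (1955).

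Section 2 describes the model. Section 3 constructs $\tilde L$, and Section 4 calculates its mean. Section 5 treats regenerative cycles under a given sampling law, and Section 6 contains the main result, which needs no regeneration. Section 7 gives the lower bounds. The longer proofs are in the Appendix.

## 2. GENERALIZED SEMI-MARKOV PROCESSES

Let $S$ be a countable state space and $E$ a set of $d<\infty$ events. In state $s$, each event $e\in E(s)$ has a clock that runs down at speed $r(s,e)\in[0,M]$, and at least one speed is positive. When the clock of $e^*$ reaches zero, the next state $s'$ is chosen with probability $p(s';s,e^*)$. Ties are broken in a fixed order.

At this transition the *old* clocks, those in $O=E(s')\cap(E(s)\setminus\{e^*\})$, keep their readings. The clocks in $E(s)\setminus(O\cup\{e^*\})$ are *cancelled*. The *new* clocks, those in $E(s')\setminus O$, are set independently from densities $f(\cdot\,;s',e,s,e^*)$. The process starts in a state $s_0$, with all clocks set independently from given densities.

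We write $F$ for this law and $X(u)$ for the state at time $u$. Let $A_n$ be the state after $n$ transitions, $C_n$ the vector of clock readings on entry to it, and $T_n$ the holding time there. Let $R_n$ be the set of states that can be reached from $s_0$ by at most $n$ transitions with $p>0$. The quantity to be estimated is the steady-state mean $\alpha$ of $h(X(\cdot))$.

For $a>0$ and $b=\lceil a\rceil-1$, put

$$\|\varphi\|_a=\sum_{i=0}^{b}\|\varphi^{(i)}\|_\infty+\sup_{x\ne y}\frac{|\varphi^{(b)}(x)-\varphi^{(b)}(y)|}{|x-y|^{a-b}}.$$

We shall use the following conditions, in which $a,\lambda,\nu,\gamma>0$ and $M\ge1$.

**(A1)** Every clock density satisfies $\|e^{2\lambda x}f(x)\|_a\le M$ on $[0,\infty)$.

**(A2)** $|R_n|+\max_{s\in R_n}|h(s)|\le M(n+1)^\nu$ for $n\ge0$.

**(A3)** $|E_Fh(X(u))-\alpha|\le Me^{-\gamma u}$ for $u\ge0$.

For suitable $\lambda$ and $M$, phase-type densities satisfy (A1) for every $a$. Triangular densities satisfy it with $a=1$, and gamma or Weibull densities of shape $\theta>1$ with $a=\theta-1$. Condition (A2) covers finite $S$, and also vectors of queue lengths with bounded jumps and polynomially bounded $h$. For drift criteria leading to (A3), see Down, Meyn and Tweedie (1995).

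We charge one unit of time for each of the following:

- an exact arithmetic operation, comparison, elementary function or table access;
- reading one entry of the model or evaluating a clock density;
- drawing a uniform variate, a clock reading or a next state.

The constants $a,\lambda,\nu$ are taken to be known.

## 3. A CONTROL VARIATE FOR THE LIKELIHOOD RATIO

We begin by splitting each clock density into layers of decreasing size. Fix an integer $J$, which will be of order $\log t$, and set

$$w(x)=\lambda e^{-\lambda x},\qquad \rho_k=2\lambda-\frac{\pi\mathrm i k}{2J^2},\qquad m_l=2^l\lceil J^{2+7/a}\rceil .$$

**Proposition 1.** Assume (A1). For $J\ge J_0(a,\lambda,M)$, each clock density is a sum $f=\delta_0+\dots+\delta_{J+1}$ of real functions such that

$$\delta_l(x)=\sum_{|k|\le m_l}\beta_{lk}e^{-\rho_kx}\qquad(0\le l\le J),\tag{2}$$

$$\sum_{l=0}^{J+1}2^{al}|\delta_l|\le f+J^{-4}w.\tag{3}$$

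The coefficients $\beta_{lk}$ can be calculated in $O(m_J\log^2m_J)$ operations.

Now let $H$ be a sampling law with the same states, events, speeds and initial state. Assume that its routing probabilities $q$ are positive wherever $p$ is, and that its clock densities $\psi$ are positive on $(0,\infty)$.

Let $x_1,\dots,x_K$ be the readings drawn up to and including the entry into $A_n$, so that $K\le d(n+1)$. Write $f^i,\psi^i,\delta_l^i$ for the functions belonging to the $i$'th draw. Let $\Pi_n$ be the product of the ratios $p/q$ over the first $n$ transitions. Define

$$L_n^\eta=\Pi_n\prod_{i=1}^K\frac{(f^i+\eta w)(x_i)}{\psi^i(x_i)},\qquad
\tilde L_n=\Pi_n\sum_{l_1+\dots+l_K\le J}\ \prod_{i=1}^K\frac{\delta^i_{l_i}(x_i)}{\psi^i(x_i)}.\tag{4}$$

The likelihood ratio is $L_n=L_n^0$. We call $l_i$ the *level* of the $i$'th draw.

Summing over all levels in $\{0,\dots,J+1\}$ would turn $\tilde L_n$ into $L_n$. Each omitted term satisfies $1\le2^{-aJ}\prod_i2^{al_i}$, and hence

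$$|L_n-\tilde L_n|\le2^{-aJ}\,\Pi_n\prod_{i=1}^K\frac{\sum_l2^{al}|\delta_l^i(x_i)|}{\psi^i(x_i)}.\tag{5}$$

Combining this with (3) gives a bound that holds on every path.

**Proposition 2.** Assume (A1). If $J\ge J_0$ and $\eta\ge J^{-4}$, then $|L_n-\tilde L_n|\le2^{-aJ}L_n^\eta$ for all $n$.

Only the weight of a path has been approximated. It therefore does not matter that the path itself is a discontinuous function of the clock readings.

## 4. CALCULATING THE MEAN OF THE CONTROL

To use (1) we need expectations involving $\tilde L_n$. Representing each of $d$ clocks by about $2^J$ exponentials would produce about $2^{dJ}$ combinations. We now show that the restriction on the total level reduces this to $2^J$ times a power of $J$.

Let $\tilde L_{n,j}$ be the part of $\tilde L_n$ in which the levels add up to exactly $j$. A *label* is a pair $(l,k)$ with $0\le l\le J$ and $|k|\le m_l$. For $j\le J$, let $\Lambda(s,j)$ be the set of label vectors $z=((l_e,k_e):e\in E(s))$ with $\sum_el_e\le j$. We claim that there are complex numbers $u_n(s,j,z)$, vanishing for $s\notin R_n$, such that

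$$E_H\{\tilde L_{n,j};\,A_n=s,\ C_n\in dc\}=\sum_{z\in\Lambda(s,j)}u_n(s,j,z)\exp\Big(-\sum_{e\in E(s)}\rho_{k_e}c_e\Big)dc.\tag{6}$$

For $n=0$ this follows from (2). We take $u_0(s_0,j,z)=\prod_e\beta_{l_ek_e}$ when $\sum_el_e=j$, and zero otherwise. Here and below, each coefficient belongs to the density from which its clock is set.

Suppose that (6) holds for $n$, and put

$$\omega(s,z)=\sum_{e\in E(s)}r(s,e)\rho_{k_e}.$$

This number has positive real part, so the integrals below converge absolutely. Ties form a Lebesgue null set.

Fix $e^*$ with $r(s,e^*)>0$. The region in which $e^*$ fires first is parameterized by the holding time $y>0$ and the residual readings $c_e'>0$:

$$c_{e^*}=r(s,e^*)y,\qquad c_e=c_e'+r(s,e)y\quad(e\ne e^*).$$

The Jacobian is $r(s,e^*)$. Integrating out $y$ turns the exponential in (6) into

$$\frac{r(s,e^*)}{\omega(s,z)}\exp\Big(-\sum_{e\ne e^*}\rho_{k_e}c_e'\Big).$$

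Thus the surviving clocks keep their labels. Fix also the next state $s'$. Integrating out the cancelled clocks leaves the coefficients

$$v(j,z_O)=\sum_z u_n(s,j,z)\frac{r(s,e^*)}{\omega(s,z)}\prod_{e\text{ cancelled}}\rho_{k_e}^{-1},\tag{7}$$

where the sum is over those $z\in\Lambda(s,j)$ whose restriction to the old clocks is $z_O$.

When we take the expectation over the next state and the new readings, $q$ and $\psi$ cancel against the denominators in (4). The transition $(s,e^*,s')$ therefore contributes

$$p(s';s,e^*)\ v\Big(j'-\sum_{e\text{ new}}l_e',\ z_O'\Big)\prod_{e\text{ new}}\beta_{l_e'k_e'}\tag{8}$$

to $u_{n+1}(s',j',z')$. The levels of the active clocks still add up to at most $j'$. Summing (8) over $(s,e^*)$ proves (6) for $n+1$.

Integration of (6) now gives, for any function $g$ on $S$,

$$E_H\,g(A_n)\tilde L_n=\sum_{s,j,z}g(s)u_n(s,j,z)\prod_{e\in E(s)}\rho_{k_e}^{-1}.\tag{9}$$

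Since $T_n=\int_0^\infty I(C_n(e)>r(s,e)y\text{ for all }e\in E(s))\,dy$ on $\{A_n=s\}$, we also have

$$E_H\,g(A_n)T_n\tilde L_n=\sum_{s,j,z}\frac{g(s)u_n(s,j,z)}{\omega(s,z)}\prod_{e\in E(s)}\rho_{k_e}^{-1}.\tag{10}$$

Let $\tau$ be the index of the first transition of a specified type $(s,e^*,s')$. Omitting that type from (8) yields (9) and (10) with the extra factor $I(n<\tau)$ inside the expectations.

We next count operations. There are at most $(J+1)^d$ level vectors, and each has at most $\prod_e3m_02^{l_e}\le(3m_0)^d2^J$ choices of frequencies. Hence

$$|\Lambda(s,j)|\le(J+1)^d(3m_0)^d\,2^J.\tag{11}$$

For each of at most $d|R_N|^2$ transition types, (7) takes one pass through the table for $s$, and (8) takes one pass through the table for $s'$. The first $N$ steps thus cost $N|R_N|^22^J$ times a power of $J$.

It remains to evaluate $\tilde L_n$ along simulated paths. A complex polynomial of degree less than $m$ can be evaluated at $P$ points in $O((P+m)\log^2m)$ operations (von zur Gathen and Gerhard (2013), Chapter 10). Up to an elementary factor, (2) is a polynomial of degree $2m_l$ in $\exp(\pi\mathrm ix/2J^2)$.

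We therefore generate all paths first and pool the readings that belong to the same density. At most $d+d^2|R_N|^2$ densities occur, because all weights vanish after a transition with $p=0$. Once the values $\delta^i_l(x_i)$ are known, the vector $(\tilde L_{n,j}:j\le J)$ is updated by a convolution costing $O(J^2)$ per reading. We have proved the following.

**Proposition 3.** Assume (A1). There is $\kappa_0=\kappa_0(a,d)$ such that, for large $J$ and all $N,D\ge1$, at most

$$J^{\kappa_0}N\big(2^J|R_N|^2+D\big)$$

operations suffice to calculate (9) and (10) for all $n\le N$, and to evaluate $\tilde L_0,\dots,\tilde L_N$ on $D$ given paths. The same holds with the factor $I(n<\tau)$.

## 5. IMPORTANCE SAMPLING: THE REGENERATIVE CASE

We first work in the setting of Theorem 5 of Glynn and Iglehart (1987). Assume that the GSMP has a *single state* in their sense: some type of transition makes all clocks new and occurs infinitely often under $F$. Start the process just after such a transition, and let $\tau$ be the index of the next one. Put

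$$\theta(g)=E_H\sum_{n<\tau}g(A_n)T_nL_n .$$

When $\theta(1+|h|)<\infty$, the regenerative ratio formula gives $\alpha=\theta(h)/\theta(1)$. Their second estimator replaces these two expectations by sample means. Following (1), we average instead

$$U(g)=\sum_{n=0}^NE_H\{g(A_n)T_n\tilde L_n;\,n<\tau\}+\sum_{n<\tau}g(A_n)T_n\big(L_n-\tilde L_nI(n\le N)\big).$$

The first sum is calculated by (10), and $E_HU(g)=\theta(g)$. Let $\hat\alpha_1$ be the ratio of the sample means of $U(h)$ and $U(1)$ over $D$ independent cycles. Define

$$W_\eta=\sum_{n<\tau}(1+|h(A_n)|)\,T_n\,e^{\eta n}L_n^\eta .$$

Fix $\eta>0$, and let $J$ be large. By Proposition 2, the random part of $U(h)$ or $U(1)$ is bounded in absolute value by $(2^{-aJ}+e^{-\eta N})W_\eta$. If $E_HW_\eta^2<\infty$, Chebyshev's inequality and $\theta(1)>0$ give

$$\hat\alpha_1-\alpha=O_P\big(D^{-1/2}(2^{-aJ}+e^{-\eta N})\big).\tag{12}$$

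If also $E_H\tau<\infty$, generating the cycles costs at most $DJ$ with probability tending to one.

Under (A2), take $N=J^3$ and $D=2^J$. By Proposition 3 the total cost is then, with probability tending to one, at most $2^JJ^{\kappa_1}$ for some $\kappa_1=\kappa_1(a,d,\nu)$. If we know only that $|R_n|\le M^n$, take $N=J$ and $D=\lceil(2M^2)^J\rceil$, which gives the cost bound $DJ^{\kappa_0+2}$.

In either case, let $\hat\alpha_1(t)$ use the largest $J$ whose cost bound is at most $t$, and set it to zero if the budget is overrun. Then $J$ is of order $\log t$, and $t/D$ is at most a power of $\log t$. Substitution in (12) yields our first theorem.

**Theorem 1.** Suppose that (A1) holds, that the GSMP has a single state, and that $E_H(\tau+W_\eta^2)<\infty$ for some $\eta>0$.

(a) If (A2) holds, then for some $\kappa=\kappa(a,d,\nu)$,

$$\hat\alpha_1(t)-\alpha=O_P\big(t^{-1/2-a}(\log t)^\kappa\big).$$

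(b) If $|R_n|\le M^n$ for all $n$, with $M$ known, then $\hat\alpha_1(t)-\alpha=O_P(t^{-1/2-\epsilon})$ for some $\epsilon>0$.

With $\eta=0$, the moment condition says that the uncontrolled estimator has square-integrable absolute cycle sums. Taking $\eta>0$ adds an exponential margin, and it requires sampling densities with $\int w^2/\psi<\infty$. The next section avoids the condition by a suitable choice of $H$.

## 6. IMPORTANCE SAMPLING WITHOUT REGENERATION

Under (A3), a horizon equal to a power of $\log t$ has negligible bias. We obtain such a horizon within the GSMP framework by adding an *inspection* event. Its clock has unit speed and density $2\lambda e^{-2\lambda x}$. This density satisfies (A1), since (A1) and $\int f=1$ force $M\ge2\lambda$.

An inspection increases a counter by one and leaves the rest of the system unchanged. When the counter reaches $J^2$, all other clocks are cancelled and the state is frozen. The enlarged GSMP has $d+1$ events, and at most $(J^2+1)|R_N|$ of its states $(s,i)$ are reachable in $N$ steps. In this section $A_n$, $L_n$ and $\tilde L_n$ refer to the enlarged process. Put

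$$g(s,i)=h(s)I(i=J^2),\qquad N=J^3 .$$

**Proposition 4.** Assume (A2) and (A3), and suppose that every clock density is bounded by $M$. Then $|E_Fg(A_N)-\alpha|\le e^{-cJ^2}$ for large $J$. The constant $c>0$ and the threshold for $J$ depend only on $d,\lambda,M,\nu,\gamma$.

We leave the routing probabilities unchanged and draw each clock from

$$\psi=\frac{f+\eta w}{1+\eta},\qquad\eta=J^{-4}.\tag{13}$$

This is a defensive mixture in the sense of Hesterberg (1995). With this choice,

$$L_N^\eta\le(1+\eta)^{(d+1)(N+1)}\le2$$

for large $J$. Proposition 2 shows that $Z=g(A_N)(L_N-\tilde L_N)$ satisfies

$$|Z|\le B:=2^{1-aJ}\max\{1,\ \max_{R_N}|h|\}.\tag{14}$$

Generate $2^J$ independent copies of $Z$ under (13), and set

$$\hat\alpha_2(t)=E_Hg(A_N)\tilde L_N+2^{-J}\sum_{i=1}^{2^J}Z_i,\tag{15}$$

where the first term is calculated by (9). By Proposition 3 and (A2), the total cost for large $J$ is at most $2^JJ^{\kappa_2}$, with $\kappa_2=\kappa_2(a,d,\nu)$. We take the largest $J$ for which this is at most $t$, so that

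$$2^J\ge\tfrac12\,t\,(1+\log_2t)^{-\kappa_2}.$$

The estimator has mean $E_Fg(A_N)$, and its standard deviation is at most $\Delta=2^{-J/2}B$. By Proposition 4, its bias is at most $\Delta/J$ for large $J$. Hoeffding's inequality and (14) bound the probability of a deviation greater than $x\Delta$ from the mean by $2e^{-x^2/2}$. This proves our main result.

**Theorem 2.** Assume (A1)–(A3). There are $\kappa=\kappa(a,d,\nu)$ and $t_0=t_0(a,d,\nu,\lambda,M,\gamma)$ such that, for $t\ge t_0$, the estimator (15) uses at most $t$ operations and

$$\big(E_H(\hat\alpha_2(t)-\alpha)^2\big)^{1/2}\le2\Delta\le t^{-1/2-a}(\log t)^\kappa .$$

Moreover, for every $x>0$,

$$P_H\{|\hat\alpha_2(t)-\alpha|>(x+J^{-1})\Delta\}\le2e^{-x^2/2}.$$

The number $\Delta$ is available to the simulator, so the theorem supplies confidence intervals that shrink at the improved rate. Neither $M$ nor $\gamma$ is needed to construct them.

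Condition (A1) excludes densities with jumps in $(0,\infty)$, such as the uniform. These can be treated under the following condition.

**(A1′)** For every clock density, $e^{2\lambda x}f(x)$ has supremum and total variation at most $M$ on $[0,\infty)$.

The pathwise bound (14) is then replaced by a bound in mean square.

**Theorem 3.** Assume (A1′), (A2) and (A3). With the layers $\delta_l$ constructed in the Appendix, and for large $t$, the estimator (15) uses at most $t$ operations and has root mean square error at most $t^{-1}(\log t)^\kappa$, where $\kappa=\kappa(d,\nu)$.

## 7. IMPORTANCE SAMPLING: THE BEST POSSIBLE EXPONENT

The exponent $1/2+a$ is the one found by Bakhvalov (1959) for randomized integration of a function of one variable with smoothness $a$. His lower-bound argument adapts to our problem.

Consider any randomized, adaptive algorithm that knows the whole model except for one clock density $f$. A *call* returns either the value of $f$ at a chosen point or an independent variate with density $f$. All other computation is free.

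**Theorem 4.** For all $a,\lambda>0$ there are $M,\nu,\gamma,c>0$ with the following property. For $t\ge1$, every algorithm making at most $t$ calls has root mean square error at least $ct^{-1/2-a}$ on some two-state GSMP that has a single state and satisfies (A1)–(A3). With (A1′) in place of (A1), the corresponding bound is $ct^{-1}$.

Theorems 2 and 3 are therefore optimal up to logarithmic factors. The models in the proof also satisfy the moment condition of Glynn and Iglehart with $H=F$, with a bound that does not depend on $a$. Letting $a\downarrow0$ shows that this moment condition alone cannot give a uniform exponent larger than $1/2$.

Several questions remain. Deterministic and heavy-tailed clocks are not covered, and the lower bound does not address algorithms that are given exact integrals of $f$. We have not analyzed rounding errors or carried out numerical experiments. Finally, the power of $\log t$ arising from (11) grows with $d$, so for large networks the budget at which (15) overtakes ordinary simulation may be very large.

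## APPENDIX

Below, $C$ denotes constants that do not depend on $J$, on $l$ or on the particular clock density.

**Proof of Proposition 1.** We use the following consequence of Jackson's theorem and the logarithmic bound on Lebesgue constants (Zygmund (1959), Chapters III and X). If $\phi$ has period $P$, its trigonometric interpolant of degree $m$ at $2m+1$ equally spaced points has uniform error at most

$$C_a\|\phi\|_a(P/m)^a\log(m+2).$$

Put $\varphi(x)=e^{2\lambda x}f(x)$. Extend it to $x<0$ by the Hestenes reflection

$$\varphi(x)=\sum_{j=1}^{b+1}\xi_j\varphi(-jx),\qquad\text{where }\sum_{j=1}^{b+1}\xi_j(-j)^i=1\quad(0\le i\le b).$$

This Vandermonde system has a solution. The derivatives up to order $b$ agree at zero, so $\|\varphi\|_a\le C$ on the real line.

Fix a piecewise polynomial $\chi\in C^{b+1}$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Let $\phi$ be the $4J^2$-periodic extension of $\varphi(x)\chi(x/J^2)$ from $[-J^2,3J^2)$. Then $\|\phi\|_a\le C$.

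Let $\phi_l$ be the interpolant of $\phi$ of degree $m_l$, and put $f_l(x)=e^{-2\lambda x}\phi_l(x)$. For $l\le J$ we have $\log(m_l+2)\le CJ$, and so

$$\|\phi-\phi_l\|_\infty\le CJ^{-6}2^{-al}.$$

On $[0,J^2]$ we have $\phi=\varphi$. For $x>J^2$, we have $|f-f_l|\le Ce^{-2\lambda x}\le Ce^{-\lambda J^2}w$. Hence, for large $J$,

$$|f-f_l|\le\epsilon\,2^{-al}w\quad\text{on }[0,\infty),\qquad\epsilon=CJ^{-6}.$$

Define

$$\delta_0=f_0,\qquad\delta_l=f_l-f_{l-1}\quad(1\le l\le J),\qquad\delta_{J+1}=f-f_J.\tag{16}$$

Then (2) holds, and

$$\sum_l2^{al}|\delta_l|\le f+(J+1)(1+2^a)\epsilon\,w,$$

which gives (3) for large $J$. The coefficients come from one discrete Fourier transform per level. Such a transform is a special case of the polynomial evaluation cited in Section 4. ∎

**Proof of Proposition 4.** Let $\sigma_n$ be the epoch of the $n$'th transition of the original GSMP. Put $\epsilon=4^{-d-1}/M$ and $c_1=\epsilon/(2dM)$. We first show that

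$$P_F\{\sigma_n\le c_1n\}\le2^{-n}.\tag{17}$$

The first $n$ transitions are triggered by $n$ different clock settings, all among the first $dn$ settings. Their initial readings add up to at most $dM\sigma_n$. If $\sigma_n\le c_1n$, at least $n/2$ of these readings are at most $\epsilon$.

Given the past, each reading is at most $\epsilon$ with probability at most $M\epsilon$. A union bound over subsets of the first $dn$ settings bounds the probability in (17) by $2^{dn}(M\epsilon)^{n/2}=2^{-n}$. In particular, the process does not explode.

Let $\Gamma$ be the time of inspection number $J^2$. It is independent of the original process and is a sum of $J^2$ exponential variables of rate $2\lambda$. By (A3),

$$|E_Fh(X(\Gamma))-\alpha|\le M\big(1+\gamma/(2\lambda)\big)^{-J^2}.$$

Let $V$ be the number of transitions of the enlarged process up to and including time $\Gamma$. Then $g(A_N)=h(X(\Gamma))I(V\le N)$, and $|h(X(\Gamma))|\le M(V+1)^\nu$ by (A2).

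If $n\ge N$ and $V>n$, at least $\lceil n/2\rceil$ original transitions precede $\Gamma$. Since $Ee^{\lambda\Gamma}=2^{J^2}$, (17) gives

$$P_F\{V>n\}\le2^{-n/2}+2^{J^2}e^{-\lambda c_1n/2}.$$

Because $n\ge J^3$, this is at most $2e^{-c_2n}$ for some $c_2>0$ and large $J$. Therefore

$$E_F\{|h(X(\Gamma))|;\,V>N\}\le2M\sum_{n\ge J^3}(n+2)^\nu e^{-c_2n},$$

and the proposition follows. ∎

**Proof of Theorem 3.** Take $m_l=2^lJ^{17}$. Let $\phi$ be the $4J^2$-periodic function that equals $e^{2\lambda x}f(x)$ on $[0,J^2]$ and zero on $(J^2,4J^2)$. Its variation over a period is at most $3M$.

Divide the period into $2m_l+1$ equal cells, and replace $\phi$ on each cell by its value at the left endpoint. The squared $L^2$ error is at most the cell width times the sum of the squared oscillations, and hence at most $CJ^2/m_l$.

The resulting step function has variation at most $3M$, so its $k$'th Fourier coefficient is at most $C/|k|$ in modulus. Let $\phi_l$ be its Fourier partial sum of degree $m_l$, whose coefficients are explicit multiples of a discrete Fourier transform. Parseval's identity gives

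$$\int_0^{4J^2}(\phi-\phi_l)^2\le CJ^2/m_l.$$

Put $f_l=e^{-2\lambda x}\phi_l$ and $\|u\|^2=\int_0^\infty u^2/w$. Treating $[0,J^2]$ separately and summing over the remaining periods, we obtain, for $l\le J$ and large $J$,

$$\|f-f_l\|^2\le CJ^2/m_l+CJ^2e^{-3\lambda J^2}\le CJ^{-15}2^{-l}.$$

Define the layers by (16). Then $\sum_l2^{l/2}|\delta_l|\le f+\xi$, where

$$\xi=|f-f_0|+\sum_{l\ge1}2^{l/2}|\delta_l|,\qquad\|\xi\|\le CJ^{-13/2}\le\eta^{3/2}.$$

By (13), $(1+\eta)\psi$ dominates both $f$ and $\eta w$. Minkowski's inequality gives

$$\int\frac{(f+\xi)^2}{\psi}\le(1+\eta)\big(1+\eta^{-1/2}\|\xi\|\big)^2\le(1+\eta)^3 .$$

Inequality (5) is algebraic, so it holds here with $a=1/2$. Squaring it and conditioning successively on the draws, we get

$$E_H(L_N-\tilde L_N)^2\le2^{-J}(1+\eta)^{3(d+1)(N+1)}\le2^{1-J}$$

for large $J$. The variance of (15) is thus at most $2^{1-2J}\max_{R_N}h^2$.

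The calculation in Section 4 uses only the form (2) and the fact that $m_0$ is bounded by a power of $J$, so the cost is again $2^J$ times a power of $J$. Proposition 4 bounds the bias. Choosing $J$ as in Section 6 completes the proof. ∎

**Proof of Theorem 4.** Let $\mu=2\lambda$ and $f_*(x)=\mu e^{-\mu x}$. Consider the GSMP with one unit-speed clock that alternates between states $0$ and $1$, with holding time densities $f_*$ and $f$ respectively. Every transition resets the clock. With $h(s)=s$,

$$\alpha=\frac{v}{v+1/\mu},\qquad v=\int xf(x)\,dx.$$

Fix a smooth $\zeta\ge0$ with support in $(0,1)$ and integral one. Put $m=2\lceil t\rceil$ and

$$\zeta_i(x)=\zeta(mx-i+1)-\zeta(m(x-1)-i+1),\qquad1\le i\le m .$$

These functions have disjoint supports in $[0,2]$. They satisfy $\int\zeta_i=0$ and $\int x\zeta_i(x)\,dx=-1/m$. For signs $\varepsilon_i=\pm1$, let

$$f=f_*+c_0m^{-a}\sum_i\varepsilon_i\zeta_i,\qquad\text{so that}\qquad v=\frac1\mu-c_0m^{-a-1}\sum_i\varepsilon_i .$$

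For a small $c_0>0$ that does not depend on $m$, we have $f_*/2\le f\le3f_*/2$, and (A1) holds with a fixed $M$. Condition (A2) is immediate.

The hazard rate of $f$ is at least $\mu/3$. The process and a stationary copy can therefore share a Poisson stream of rate $\mu/3$ whose points send state $1$ to state $0$. After its first point both copies are in state $0$, where the clock is memoryless, and they can be merged. Thus (A3) holds with $\gamma=\mu/3$.

Each call can be answered by revealing at most one sign. This is clear for a function value. For a variate, first choose among the supports of the $\zeta_i$ and their common complement, whose probabilities do not depend on the signs. Then reveal the relevant sign, if any, and sample within the chosen set.

Now let the signs be independent and symmetric. Condition on all auxiliary randomness and on the revealed signs. The output of the algorithm is then fixed, while at least $m/2$ signs remain independent and symmetric. The conditional variance of $v$ is therefore at least $c_0^2m^{-2a-1}/2$.

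Since $v\le3/(2\mu)$, we have $d\alpha/dv\ge4\mu/25$. Writing a variance as half the expected squared difference of two independent copies, we see that the conditional variance of $\alpha$ is at least $(4\mu/25)^2$ times that of $v$. This bounds the mean square error from below on average over the signs, and hence for some choice of signs. The first assertion follows.

For the second assertion, take $f=f_*+c_0\varepsilon\zeta_I$, where $I$ is uniform on $\{1,\dots,m\}$ and $\varepsilon$ is an independent symmetric sign. For small $c_0$, conditions (A1′), (A2) and (A3) hold uniformly in $m$.

A call again reveals the coefficient of at most one $\zeta_i$. Until index $I$ is examined, the algorithm behaves as it would for $f_*$, so it misses $I$ with probability at least $1/2$. On that event its output is independent of $\varepsilon$, while $v=1/\mu-c_0\varepsilon/m$. The root mean square error is therefore at least a constant multiple of $1/m$. ∎
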